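# Reducing Transported Principal Causal Effects to Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Transporting an effect among compliers appears harder than transporting an average treatment effect (ATE), because the subgroup is latent and its identification formula multiplies regressions from different trial arms. We show that the two problems have the same minimax error up to logarithms. The result holds for discrete post-baseline variables in every model that is closed under random relabeling of those variables, given positivity within the trial and a complier share bounded below. It requires no smoothness, entropy or trial–target overlap condition. If the ATE is allowed half the positivity constant, the worst-case loss is exactly one logarithm. The proof converts any ATE estimator into a principal effect estimator. The conversion preserves efficiency under a remainder condition, and it yields a balancing estimator that fits no nuisance function. We also classify all continuous identification formulas: a formula is never polynomially harder than the ATE in these models if and only if it extends holomorphically to an explicit domain.

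**Keywords:** causal inference, covariate balancing, generalizability, minimax estimation, principal stratification

## 1 Introduction

A health system that is considering an intervention may want to know its effect among the system's own patients who would engage with it. Motivated by the Health Care Hotspotting trial, Clark et al. (2024) identified this effect by combining principal ignorability (Ding and Lu, 2017; Jiang et al., 2022) with transportability (Dahabreh et al., 2020). Their efficient estimator uses four nuisance models and three product-rate conditions. It was unstable in their smaller simulations, and they suggested balancing weights as a direction for future work.

Much more is known about ordinary average effects. Balancing weights have finite-sample optimality properties (Donoho, 1994; Kallus, 2020; Armstrong and Kolesár, 2021), and higher-order estimators weaken product-rate conditions (Robins et al., 2008). Such tools have been carried to other estimands one at a time, for example by Heiler (2020) for instrumental variables and by Zhang, Liu and Zhang (2026) for general treatment models. Recent work on principal effects continues to use product-rate expansions (Zhang, Doss and Huling, 2026). This leaves a basic question: how much statistical difficulty does a latent subgroup add?

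We answer it without computing either minimax error. Throughout, post-baseline variables are discrete, the events conditioned on have probability bounded below, and the model is closed under random relabeling. We obtain three main results.

1. **Equivalence.** Every polynomial in conditional probabilities can be transported with the minimax error of the ATE, up to logarithms. For the complier effect, with a complier share bounded below, the comparison runs in both directions. Even in a trial randomized by a fair coin, this effect is as hard as an ATE with an *unknown* propensity score, after a change in the positivity constant (Theorem 2).
2. **Transfer of methods.** The reduction is constructive. It carries over efficiency under a remainder condition (Theorem 3) and finite-sample guarantees for balancing (Theorem 4).
3. **Exact limits.** For every continuous formula, the reduction is worst-case optimal up to a constant (Theorem 5). We characterize the formulas for which it loses no power of the error (Theorem 6). Odds-ratio models for the strata fall outside this class, unless the odds ratio is one.

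The closest ideas we know are the following. Our building blocks have the algebraic form of the incremental effects of Kennedy (2019), whose derivatives are known to give weighted effects (Zhou and Opacic, 2022). Adding randomness and then extrapolating recalls Cook and Stefanski (1994). Our general lower bound combines approximation duality, as in Lepski et al. (1999), with the rapidly varying alternatives of Robins and Ritov (1997). We know of no earlier minimax reduction from principal effects to average effects.

Section 2 defines the estimands, and Section 3 gives the representation behind the reduction. Section 4 treats estimation, Section 5 gives the converse results, and Section 6 concludes. Proofs are in the Supplementary Material.

## 2 Defining Target Estimands

### 2.1 Intuition

The difficult terms in a complier effect multiply a compliance probability from one arm by an outcome regression from the other. No participant supplies both.

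Now build an artificial study from the trial. Call each participant "treated" with a probability that depends on their observed data, and give them an artificial binary outcome. The outcome regression among the "treated" is a ratio of two linear functions of the true cell probabilities. Differentiating this ratio in the selection probabilities produces the missing products. We control those probabilities, so we can differentiate numerically, and accuracy $\eta$ amplifies statistical error only by a power of $\log(1/\eta)$.

### 2.2 The transported complier effect

Each trial participant has covariates $X$ and a *record* $O$ in a finite set $\mathcal O$. Let $f(x)$ be the vector of probabilities $P(O=o\mid X=x)$, and let $Q$ be the target covariate law. An *identification formula* is a continuous function $H$ of this vector, and its estimand is
$$\Theta_H=\int H\{f(x)\}\,dQ(x).$$
For a binary assignment and outcome, $O=(A,Y)$, the formula $E(Y\mid A=1,x)-E(Y\mid A=0,x)$ gives the transported ATE.

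For noncompliance, $O=(A,C,Y)\in\{0,1\}^3$, where $C$ is treatment received. Write $p_a=P(C=1\mid A=a,x)$ and $\mu_{ac}=E(Y\mid A=a,C=c,x)$, and set
$$N=(p_1-p_0)(\mu_{11}-\mu_{00}),\qquad D=p_1-p_0,\qquad \tau=\Theta_N/\Theta_D .$$
Under Assumptions 1–6 of Clark et al. (2024), their Theorem 1 identifies $\tau$ as the average effect among compliers in the target population. An outcome in $[0,1]$ can be replaced by a Bernoulli draw with that mean, which leaves $\tau$ unchanged.

### 2.3 General identification formulas

Fix $\varepsilon\in(0,1/8]$. Let $\Delta$ be a compact convex subset of the probability simplex on $\mathcal O$ with nonempty relative interior. It contains the permitted values of $f(x)$. For noncompliance we use
$$\Delta^\alpha=\{f: f(A=C=1)\ge\alpha,\ f(A=C=0)\ge\alpha\}.$$
Define the convex set of *selection rules*
$$\mathcal B=\{b\in[0,1]^{\mathcal O}:\ \varepsilon\le b\cdot f\le1-\varepsilon\ \text{ for all } f\in\Delta\}.$$
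An *elementary ratio* is a function $g(f)=a\cdot f/b\cdot f$ with $b\in\mathcal B$ and $0\le a\le b$ coordinatewise. A conditional probability is elementary if the conditioning event has probability in $[\varepsilon,1-\varepsilon]$ on $\Delta$. By halving $a$ and $b$, probability at least $2\varepsilon$ also suffices.

A *polynomial formula of degree $k$* is a polynomial of degree $k$ in finitely many elementary ratios. On $\Delta^\varepsilon$, $N$ has degree two and $D$ has degree one. Under the corresponding positivity conditions, other examples are the survivor numerator $p_0(\mu_{11}-\mu_{01})$ and formulas whose principal score is a product over several successive events. So is $p_1(1-p_0)(\mu_{11}-\mu_{00})$, which replaces monotonicity by conditional independence of the two potential compliance values.

## 3 Representation of Principal Effects

### 3.1 Assumptions

Let $\mathbf X$ consist of the trial covariates and the available information on the target, such as a sample from $Q$ or $Q$ itself. A *design* $\mathsf d$ specifies $Q$ and the law of $\mathbf X$. It is otherwise arbitrary. A *model* $\mathcal M$ is a collection of pairs $(\mathsf d,f)$, where the record sets may differ between pairs.

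**Assumption 1 (Independent Records).** Given $\mathbf X$, the records $O_i$ are independent with laws $f(X_i)$.

A *relabeling* replaces each record by a random new one, using a stochastic matrix $\Lambda$ that does not depend on covariates.

**Assumption 2 (Closure under Relabeling).** If $(\mathsf d,f)\in\mathcal M$, then $(\mathsf d,\Lambda f)\in\mathcal M$ for every relabeling $\Lambda$ into a finite set.

For the main example, take any family of designs and any convex function class $\mathcal F$ containing the constants 0 and 1. Require $x\mapsto P(O\in E\mid x)$ to lie in $\mathcal F$ for every event $E$. Assumption 2 holds because each $b\in[0,1]^{\mathcal O}$ is a convex combination of indicators. This covers Hölder, Sobolev, Besov and bounded-variation balls of any order, and unrestricted functions of a discrete covariate.

Nonconvex restrictions also qualify, such as dependence of $f$ on a few unknown coordinates or on an unknown partition. Parametric logistic models generally do not.

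Below, constants in $\lesssim$ and $\asymp$ depend only on $\varepsilon$, $\Delta$ and $H$ unless we say otherwise. In particular, they do not depend on the model or the sample sizes.

### 3.2 Mixtures of average treatment effects

Given an elementary ratio $g=a\cdot f/b\cdot f$, relabel record $o$ as
$$(A^*,Y^*)=\begin{cases}(1,1)&\text{with probability } a_o,\\ (1,0)&\text{with probability } b_o-a_o,\\ (0,0)&\text{with probability } 1-b_o.\end{cases}\tag{1}$$
The artificial study has propensity score $b\cdot f(x)\in[\varepsilon,1-\varepsilon]$, and its transported ATE is $\Theta_g$.

A *mixture* is a finite sum $G=c_0+\sum_{j\ge1}c_jg_j$ of elementary ratios with real coefficients. Its *weight* is $W(G)=\sum_{j\ge1}|c_j|$.

**Theorem 1 (Representation).** *Let $0<\eta\le1/2$.*

*(a) For a polynomial formula $H$ of degree $k$, there is a mixture $G$ with $W(G)\lesssim\log^{2k}(1/\eta)$ such that $H-G$ and its gradient along the simplex are bounded by $\eta$ on $\Delta$.*

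*(b) For $\Delta=\Delta^{2\varepsilon}$, there is a mixture $G$ with $W(G)\lesssim\log(1/\eta)$ and $\sup_\Delta|N-G|\le\eta$.*

These mixtures do not depend on the covariates, the target population or the model.

## 4 Estimation and Efficiency Theory

### 4.1 Minimax equivalence

Let $T$ be any estimator of the transported ATE. Apply it to the artificial study for $g_j$, and let $T_j$ be its average over the relabeling, given the data. Define
$$\hat\Theta_H=c_0+\sum_jc_jT_j,\qquad \hat\tau=\frac{\hat\Theta_N}{\max(\hat\Theta_D,\varepsilon/2)}.\tag{2}$$
The error of this construction is governed by
$$K(r,H)=\inf_G\Big\{r\,W(G)+\sup_\Delta|H-G|\Big\}.$$

We compare four minimax root mean squared errors. Each is taken over the members of $\mathcal M$ with the appropriate record set.

- $\mathcal E_{\rm ATE}(\alpha)$ is the error for the ATE when the propensity score lies in $[\alpha,1-\alpha]$.
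- $\mathcal E_H$ is the error for $\Theta_H$ when $f$ takes values in $\Delta$.
- $\mathcal E_\tau(\alpha)$ is the error for $\tau$ when $f$ takes values in $\Delta^\alpha$, $p_1\ge p_0$ and $\Theta_D\ge\alpha$.
- $\mathcal E^{\rm coin}_\tau(\alpha)$ adds the restriction $P(A=1\mid x)\equiv1/2$.

**Theorem 2 (Minimax Equivalence).** *Suppose Assumptions 1 and 2 hold, and let $r=\mathcal E_{\rm ATE}(\varepsilon)$.*

*(a) Every continuous formula satisfies $\mathcal E_H\le K(r,H)$. A polynomial formula of degree $k$ satisfies $\mathcal E_H\lesssim r\log^{2k}(e/r)$.*

*(b) The complier effect satisfies*
$$r\le\mathcal E_\tau(\varepsilon)\lesssim r\log^4(e/r)\qquad\text{and}\qquad \mathcal E_\tau(2\varepsilon)\lesssim r\log(e/r).$$

*(c) Under fair-coin randomization, $\mathcal E_{\rm ATE}(2\varepsilon)\lesssim\mathcal E_\tau^{\rm coin}(\varepsilon)\le\mathcal E_\tau(\varepsilon)$.*

The logarithmic bounds are read as zero when $r=0$. The first comparison in (b) has the same model, sample sizes and positivity constant on both sides. The two estimands therefore have the same rate exponent along any sequence of such models, including sequences for which that exponent is unknown.

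Part (c) describes the cost of a latent subgroup. In the minimax sense, it turns a randomized trial into an unconfounded observational study.

### 4.2 Efficiency

The logarithm need not appear in the leading error term. Consider the sampling scheme of Clark et al.: $n$ independent copies of $(R,X)$, with $O$ observed when $R=1$ and $Q$ the law of $X$ given $R=0$. Put $\rho(x)=P(R=1\mid x)$, and let $e_O$ be the indicator vector of $O$. For smooth $H$, the nonparametric efficient influence function of $\Theta_H$ is
$$\varphi_H=\frac{1}{P(R=0)}\left[(1-R)\{H(f(X))-\Theta_H\}+R\,\frac{1-\rho(X)}{\rho(X)}\,\nabla H(f(X))\cdot\{e_O-f(X)\}\right].$$
Write $\mathbb P_n$ for the sample average and $\|\cdot\|_2$ for the root mean square.

**Theorem 3 (Transfer of Efficiency).** *Fix a law with $f$ valued in $\Delta$, $P(R=0)>0$ and $E\{(1-\rho)^2/\rho\}<\infty$. Suppose that, under every relabeling (1) of this law,*
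$$\|T-{\rm ATE}-\mathbb P_n\varphi_{\rm ATE}\|_2\le\delta_n .$$
*For a polynomial formula of degree $k$, use the mixture of Theorem 1(a) with $\eta=1/n$. Then*
$$\|\hat\Theta_H-\Theta_H-\mathbb P_n\varphi_H\|_2=O(\delta_n\log^{2k}n+1/n).$$
*In particular, suppose $\Delta=\Delta^\varepsilon$, $\Theta_D\ge\varepsilon$ and $\delta_n\log^4n=o(n^{-1/2})$. Then $\hat\tau$ is asymptotically normal and attains the nonparametric efficiency bound.*

The theorem does not restrict how $T$ is built. It may be a doubly robust, balancing or higher-order estimator.

### 4.3 Balancing without overlap

Take a norm on functions with $\|1\|=1$ and $\sup|u|\le\|u\|$, and let $\mathcal U$ be its unit ball. Use the model of Section 3.1 with $\mathcal F=\{u:0\le u\le1,\ \|u\|\le M\}$, where $M\ge1$. Suppose that
$$u,v\in\mathcal F,\ \ v\ge\varepsilon\quad\Longrightarrow\quad\|u/v\|\le M'.\tag{3}$$
On $[0,1]^d$, up to equivalent norms, this holds for Hölder spaces of every order and for $L_2$-Sobolev spaces of order above $d/2$.

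Let $Q$ be known; it may be the empirical law of a target database. For a subset $I$ of the $n\ge2$ trial participants, define
$$\omega(I)=\min_{w\in\mathbb R^I}\Big\{\sup_{u\in\mathcal U}\Big|\sum_{i\in I}w_iu(X_i)-\int u\,dQ\Big|+|w|\Big\},$$
where $|w|$ is the Euclidean norm. Let $T=\sum_{i\in I}w_iY_i^*$, using the minimizing weights for $I=\{i:A_i^*=1\}$.

Let $\bar\omega^2$ be the mean of $\omega(I)^2$ when each participant enters $I$ independently with probability $\varepsilon$. This quantity depends only on the covariates and $Q$. Finally, let $\kappa\in[1,\infty]$ be the least constant such that
$$\Big\|\sup_{u\in\mathcal U}\Big|\sum_i\xi_iw_iu(x_i)\Big|\Big\|_2\le\kappa|w|$$
for all points and weights, where the $\xi_i$ are independent random signs. Suprema are assumed measurable.

**Theorem 4 (Balancing).** *Suppose Assumption 1 and (3) hold, $f$ is valued in $\Delta^{2\varepsilon}$, and $\Theta_D\ge2\varepsilon$. Form $\hat\tau$ from this $T$ and Theorem 1(b) with $\eta=1/n$. Constants may also depend on $M'$.*

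*(a) For every $\mathbf X$ and $Q$, $\ E\{(\hat\tau-\tau)^2\mid\mathbf X\}^{1/2}\lesssim\bar\omega\log n$.*

*(b) Let the trial covariates be independent with law $P$, and put*
$$\omega_n=\sup\Big\{\int u\,dQ:\ u\in\mathcal U,\ n\int u^2dP\le1\Big\}.$$
*Then $\|\hat\tau-\tau\|_2\lesssim\kappa\,\omega_n\log n$. Moreover $\mathcal E^{\rm coin}_\tau(2\varepsilon)\gtrsim\omega_n$, even when $P$ is known.*

For Hölder and Sobolev spaces of order above $d/2$, Dudley's entropy bound gives $\kappa<\infty$. The estimator is then minimax up to a factor of order $\log n$ for every pair $(P,Q)$, including mutually singular pairs. It fits no participation, treatment, compliance or outcome model. Part (a) and Markov's inequality also give conservative finite-sample confidence intervals.

## 5 Limits of the Reduction

Define the worst-case price of a formula by
$$\Pi_H(r)=\sup\{\mathcal E_H:\ \mathcal M\text{ satisfies Assumptions 1 and 2, and }\mathcal E_{\rm ATE}(\varepsilon)\le r\}.$$
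This definition allows all estimators, whether or not they have the form (2).

**Theorem 5 (Exact Price).**

*(a) For every continuous $H$ and $0<r\le1$, $\ \Pi_H(r)\asymp K(r,H)$, with constants independent of $H$. The lower bound holds in a model with $n\asymp r^{-2}$ independent participants whose covariate law is known and equal to $Q$.*

*(b) For every sufficiently small $r$, some model satisfying Assumptions 1 and 2 has $\mathcal E_{\rm ATE}(\varepsilon)\le r$ and $\mathcal E_\tau(2\varepsilon)\gtrsim r\log(1/r)$.*

Thus the single logarithm in Theorem 2(b) cannot be removed. Part (a) also turns a question about all models into one about a function of finitely many variables. To answer it, define
$$\Omega=\Big\{\zeta\in\mathbb C^{\mathcal O}:\ \sum_o\zeta_o=1,\ \ b\cdot\zeta\ne0\text{ for all }b\in\mathcal B\Big\}.$$

**Theorem 6 (Classification of Identification Formulas).** *For a continuous formula $H$ on $\Delta$, the following are equivalent:*

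*(i) $\Pi_H(r)=O(r^{1-\delta})$ as $r\to0$, for every $\delta>0$;*

*(ii) $H$ extends to a holomorphic function on $\Omega$.*

One way to relax monotonicity is to fix the conditional odds ratio $\theta$ between the two potential compliance values (Tong et al., 2025). The always-taker share $h$ then solves
$$h(1-p_1-p_0+h)=\theta(p_1-h)(p_0-h).$$

**Corollary 1 (Odds-Ratio Models).** *Let $\Delta=\Delta^\varepsilon$ and $\theta\in(0,\infty)$. The formula $h$ satisfies (i) if and only if $\theta=1$.*

For $\theta\ne1$, Theorem 5(a) therefore gives a sequence of models with perfect overlap in which the ATE has error $O(n^{-1/2})$, while the stratum share has error at least $n^{-1/2+\delta}$ for some $\delta>0$.

## 6 Discussion

In models closed under relabeling, estimating a transported complier effect reduces to estimating transported average effects. An improved ATE estimator or lower bound for such a model immediately gives one for the complier effect, up to logarithms.

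Several limits remain. Relabeling mixes assignment, compliance and outcome, so the reduction does not exploit one regression being smoother than another. Positivity within the trial is needed, and the constants deteriorate as $\varepsilon$ decreases. The models that prove Theorem 5 are nonconvex and depend on $n$, so the price may be smaller in a particular smoothness class. We have not studied the numerical performance of (2). Finally, the causal interpretation of $\tau$ still rests on the assumptions of Clark et al.

# Supplementary Material

## S.1 Organization and Preliminaries

Section S.2 proves Theorem 1, and Section S.3 proves Theorems 2–4. Section S.4 proves Theorem 5. Section S.5 proves Theorem 6 and Corollary 1. We use four classical facts.

**Markov and Bernstein inequalities** (DeVore and Lorentz, 1993, Chapter 4). A polynomial $P$ of degree at most $L$ satisfies $\sup|P'|\le(2L^2/\ell)\sup|P|$ on an interval of length $\ell$. On $[0,1]$ it satisfies $|P'(v)|\le L\{v(1-v)\}^{-1/2}\sup|P|$.

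**Two-constants theorem** (Klimek, 1991, Chapter 4). Let a connected open set $U\subset\mathbb C^d$ contain a convex body $Z$ of $\mathbb R^d$. For each compact $S\subset U$ there are a compact $S'\subset U$ and $\gamma\in(0,1)$ such that every $G$ holomorphic on $U$ satisfies
$$\sup_S|G|\le(\sup_Z|G|)^\gamma(\sup_{S'}|G|)^{1-\gamma}.$$

**Bernstein–Walsh inequality** (Klimek, 1991, Chapter 5). For a convex body $Z\subset\mathbb R^d$ and $\delta>0$, there is a complex neighborhood of $Z$ on which $|P|\le e^{\delta L}\sup_Z|P|$ for all $L$ and all polynomials $P$ of degree at most $L$.

**Martineau–Aizenberg theorem** (Andersson et al., 2004, Chapter 3). Let $Z\subset\mathbb C^d$ be compact and convex with $0\in Z$. Every function holomorphic on $\{\xi:1+z\cdot\xi\ne0\text{ for all }z\in Z\}$ has the form
$$\xi\mapsto\lambda\{z\mapsto(1+z\cdot\xi)^{-1}\}.$$
Here $\lambda$ is a linear functional on functions holomorphic near $Z$. For each neighborhood $U$ of $Z$, it satisfies $|\lambda(\phi)|\le c_U\sup_U|\phi|$ for $\phi$ holomorphic on $U$.

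**Lemma 1.** *Let $Z\subset\mathbb R^d$ be compact. Suppose a real linear functional on polynomials of degree at most $L$ satisfies $|\lambda(P)|\le W\sup_Z|P|$. Then $\lambda(P)=\sum_jc_jP(z_j)$ for finitely many $z_j\in Z$, with $\sum_j|c_j|\le W$.*

*Proof.* The convex hull of the functionals $P\mapsto\pm WP(z)$, $z\in Z$, is compact, since the space is finite-dimensional. If $\lambda$ lay outside it, a separating polynomial would violate the assumed bound. ∎

## S.2 Proof of Theorem 1

### Part (a)

*Powers of one ratio.* Let $b,d\in\mathcal B$, and put $y=d\cdot f/b\cdot f\in[0,1/\varepsilon]$. For $t\ge0$,
$$\frac{ty}{1+ty}=\frac{\{td/(1+t)\}\cdot f}{\{(b+td)/(1+t)\}\cdot f}$$
is elementary, because $\mathcal B$ is convex. For $t\in[0,\varepsilon/2]$ we have $ty\le1/2$ and
$$\frac{ty}{1+ty}=\sum_{m=1}^L(-1)^{m-1}t^my^m+\frac{(-1)^L(ty)^{L+1}}{1+ty}.$$
The last term and its $y$-derivative are at most $(L+2)2^{-L}$ in absolute value.

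Take $L\ge k$. By Markov's inequality, the functional that extracts the coefficient of $t^k$ has norm at most $(4L^2/\varepsilon)^k$ on $[0,\varepsilon/2]$. Represent it by Lemma 1 and apply the resulting sum to the display. This gives a mixture of weight $\lesssim L^{2k}$ that approximates $y^k$. The error in value and gradient is $\lesssim L^{2k+1}2^{-L}$, uniformly in $b$ and $d$.

*Products.* Let $b_l,d_l\in\mathcal B$ for $l\le k$, and let $u$ be uniform on the simplex with $k$ vertices. Put $b_u=\sum_lu_lb_l$, and let $\bar d_J$ be the average of the $d_l$ over $l\in J$. Both belong to $\mathcal B$. Feynman's identity $\prod_l\beta_l^{-1}=E(\sum_lu_l\beta_l)^{-k}$ and polarization give
$$\prod_{l=1}^k\frac{d_l\cdot f}{b_l\cdot f}=\frac1{k!}\sum_{\emptyset\ne J\subset\{1,\dots,k\}}(-1)^{k-|J|}|J|^k\,E\left(\frac{\bar d_J\cdot f}{b_u\cdot f}\right)^k .$$
The integrand and its gradient are uniformly continuous in $(u,f)$. We may therefore replace the expectation by a finite average, with arbitrarily small error in value and gradient. The first step then applies to each term.

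*General numerators.* Any $a\in[0,1]^{\mathcal O}$ equals $2(d-d_0)$, where $d=1/4+a/2$ and $d_0\equiv1/4$ belong to $\mathcal B$. Hence $H$ is a constant plus a fixed linear combination of products of the preceding kind, each with at most $k$ factors. Take $L$ to be a large multiple of $\log(1/\eta)$. ∎

### Part (b)

Write
$$N=p_1\mu_{11}-(1-p_0)\mu_{00}-p_0\mu_{11}+(1-p_1)\mu_{00}.$$
The first two products are $P(C=1,Y=1\mid A=1)$ and $P(C=0,Y=1\mid A=0)$, which are elementary.

Each of the last two has the form $\alpha_1\alpha_2/(\beta_1\beta_2)$, where $\alpha_l=f(F_l)$, $\beta_l=f(E_l)\ge2\varepsilon$ and $F_l\subset E_l$. The events $E_1$ and $E_2$ are disjoint, because they lie in opposite arms. Direct integration gives
$$\frac{\alpha_1\alpha_2}{\beta_1\beta_2}=\int_0^1\frac{\alpha_1\alpha_2\,dv}{(\beta_2+v\beta_1)^2}+\int_0^1\frac{\alpha_1\alpha_2\,dv}{(\beta_1+v\beta_2)^2}.$$
By symmetry it suffices to treat the first integral. For $v,t\in[0,1]$, set
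$$g_{v,t}=\alpha_2/y,\qquad y=\beta_2+v(\beta_1-\alpha_1)+t\alpha_1\in[2\varepsilon,1].$$
Halving the numerator and denominator shows that $g_{v,t}$ is elementary. The integrand equals $-\partial_tg_{v,t}$ at $t=v$.

The sum $\alpha_2\sum_{m=0}^L(1-y)^m$ is a polynomial in $t$ of degree at most $L$. It approximates $g_{v,t}$ and its $t$-derivative with error $\lesssim L(1-2\varepsilon)^L$. Apply Lemma 1 to differentiation at $v$, using Bernstein's inequality. We obtain a mixture of weight at most $W_v=L\{v(1-v)\}^{-1/2}$ that approximates the integrand with error $\lesssim W_vL(1-2\varepsilon)^L$.

Now use a fine midpoint rule in $v$. Since $W_v$ is convex in $v$, the total weight is at most $\int_0^1W_v\,dv=\pi L$. The total error is $\lesssim L^2(1-2\varepsilon)^L$, plus an arbitrarily small quadrature error. Again take $L$ to be a large multiple of $\log(1/\eta)$. ∎

## S.3 Proofs of Estimation Results

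### Proof of Theorem 2

*(a)* By Assumption 2, each artificial study (1) belongs to the ATE problem at level $\varepsilon$. If $T$ has worst-case error $r'$ in that problem, Jensen's inequality gives $\|T_j-\Theta_{g_j}\|_2\le r'$. Minkowski's inequality then gives
$$\|\hat\Theta_H-\Theta_H\|_2\le r'W(G)+\sup_\Delta|H-G|.\tag{4}$$
Let $r'\downarrow r$ and minimize over $G$. For polynomial formulas, use Theorem 1(a) with $\eta=r/2$, or let $\eta\downarrow0$ if $r=0$.

*(b)* Since $|\tau|\le1$ and $\Theta_D\ge\varepsilon$,
$$|\hat\tau-\tau|\le\frac2\varepsilon\big(|\hat\Theta_N-\Theta_N|+|\hat\Theta_D-\Theta_D|\big).\tag{5}$$
The formula $D$ is itself a mixture of weight two. The two upper bounds now follow from (4), (5) and the two parts of Theorem 1.

For the lower bound, relabel an ATE record $(A,Y)$ as $(A,A,Y)$. The new law takes values in $\Delta^\varepsilon$, has $p_1=1$ and $p_0=0$, and has $\tau$ equal to the original ATE.

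*(c)* Only the first inequality needs proof. Start from records $(S,Y)$ with propensity score $q\in[2\varepsilon,1-2\varepsilon]$ and regression $m(x)=E(Y\mid S=1,x)$. Put $\bar q=\int q\,dQ$, and draw $A$ by a fair coin.

For $t\in\{0,\varepsilon\}$, relabel as follows. If $A=1$, set $C=S$ and keep $Y$. If $A=0$, draw $C\sim{\rm Bernoulli}(t)$ and set the outcome to zero. The resulting law belongs to the fair-coin problem at level $\varepsilon$, and its complier effect is
$$\tau_t=\frac{\int(q-t)m\,dQ}{\bar q-t}.$$
A third relabeling, with $C=A$ and outcome $AS$, belongs to the same problem and has complier effect $\bar q$. We have
$$\int m\,dQ=\{\bar q\,\tau_0-(\bar q-\varepsilon)\tau_\varepsilon\}/\varepsilon,$$
which is Lipschitz in $(\bar q,\tau_0,\tau_\varepsilon)\in[0,1]^3$. Substituting estimates clipped to $[0,1]$ gives error $\lesssim\mathcal E_\tau^{\rm coin}(\varepsilon)$. Repeat with $1-S$ in place of $S$ and subtract. ∎

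### Proof of Theorem 3

Let $\Lambda$ be the relabeling (1), so that $g(f)=H_{\rm ATE}(\Lambda f)$. Given the data, the relabeled indicator vector has mean $\Lambda e_O$. By the chain rule, the relabeled $\varphi_{\rm ATE}$ therefore has conditional mean $\varphi_g$. Jensen's inequality gives
$$\|T_j-\Theta_{g_j}-\mathbb P_n\varphi_{g_j}\|_2\le\delta_n.$$
The map $H\mapsto\varphi_H$ is linear and vanishes on constants. Hence
$$\|\hat\Theta_H-\Theta_H-\mathbb P_n\varphi_H\|_2\le W(G)\delta_n+\eta+n^{-1/2}\|\varphi_{H-G}\|_2.$$
The last norm is $O(\eta)$, by Theorem 1(a) and the moment condition. This proves the expansion.

The delta method shows that $\hat\tau$ is asymptotically linear with influence function $(\varphi_N-\tau\varphi_D)/\Theta_D$. This is the nonparametric efficient influence function of $\tau$. ∎

### Proof of Theorem 4

*(a)* Given $\mathbf X$ and $I$, the $Y_i^*$ with $i\in I$ are independent Bernoulli variables with means $g\{f(X_i)\}$. Condition (3) gives $\|g\circ f\|\le M'$. Adding bias and standard deviation, the conditional error of $T$ is $\lesssim\omega(I)$.

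Participants enter $I$ independently with probabilities at least $\varepsilon$, and $\omega(I)$ decreases as $I$ grows. Thus the error of each $T_j$ given $\mathbf X$ is $\lesssim\bar\omega$. Taking $u=1$ in the definition of $\omega(I)$ shows that $\bar\omega\ge n^{-1/2}\ge\eta$. Now apply (4) and (5) conditionally.

*(b)* We use the usual comparison with population weights (compare Hirshberg and Wager, 2021). For $y\in L_2(P)$, let
$$\phi(y)=\sup\Big\{\int u\,dQ:u\in\mathcal U,\ \|u-y\|_{L_2(P)}\le n^{-1/2}\Big\}.$$
This function is concave and bounded near zero, so it has a supergradient $v$ at zero. Thus $\int u\,dQ\le\omega_n+\int vy\,dP$ whenever $u\in\mathcal U$ and $y$ is within $n^{-1/2}$ of $u$. Minimizing over $y$ and using the symmetry of $\mathcal U$ gives
$$\sup_{u\in\mathcal U}\Big|\int u\,dQ-\int vu\,dP\Big|+n^{-1/2}\|v\|_{L_2(P)}\le\omega_n .$$

For $I$ sampled at rate $\varepsilon$, take $w_i=v(X_i)1\{i\in I\}/(n\varepsilon)$. Then $E|w|^2\le\omega_n^2/\varepsilon$, and $\sum_iw_iu(X_i)$ has mean $\int vu\,dP$. By symmetrization, its uniform deviation from that mean has root mean square at most $2\kappa\omega_n/\sqrt\varepsilon$. Hence $\|\bar\omega\|_2\lesssim\kappa\omega_n$, and the upper bound follows from (a).

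For the lower bound, take $u\in\mathcal U$ with $n\int u^2dP\le1$. Let $C=A$ be a fair coin, $\mu_{00}=0$ and $\mu_{11}=1/2\pm u/8$. Both laws belong to the model. The Kullback–Leibler divergence between the two samples is at most $1/7$, and the values of $\tau$ differ by $\frac14\int u\,dQ$. Le Cam's two-point bound completes the proof. ∎

## S.4 Proof of Theorem 5

### Part (a)

The upper bound is Theorem 2(a). For the lower bound, let $n=\lceil c_1/r^2\rceil$ and $s=c_2/\sqrt n$, where $c_1\ge1$ is large and $c_2\le1$ is small.

*Two measures.* The map $K(s,\cdot)$ is a seminorm on the continuous functions on $\Delta$. It is dominated by the supremum norm, vanishes on constants, and is at most $s$ on elementary ratios. The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ of total variation at most one such that
$$\sigma(H)=K(s,H),\qquad\sigma(1)=0,\qquad|\sigma(g)|\le s\ \text{ for every elementary }g.$$
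Its positive and negative parts have equal mass, at most $1/2$. Add the same multiple of the uniform law on $\Delta$ to each, to obtain probability measures $\sigma_+$ and $\sigma_-$ with difference $\sigma$.

Both measures have full support in $\Delta$, and their mean vectors have coordinates bounded below by a constant. These mean vectors differ by at most $s$ in each coordinate, because $f\mapsto f_o$ is elementary.

*The model.* Let $m=|\mathcal O|$, and fix linearly independent $v_1,\dots,v_m\in\Delta$. The covariate space consists of $[0,1]$ and $m$ further points $x_1,\dots,x_m$. The trial and target covariate laws both put half their mass uniformly on each part. The trial has $n$ independent participants.

Consider all $\Delta$-valued $f$ such that $f(x_j)=v_j$ and the law of $f(X)$, for $X$ uniform on $[0,1]$, is $\sigma_+$ or $\sigma_-$. Let $\mathcal M$ consist of all their relabelings. It satisfies Assumption 2.

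*The ATE is easy.* A member of the ATE problem has the form $\Lambda f$. Because $\sigma_\pm$ have full support, its selection rule $b$ lies in $\mathcal B$, and so does $1-b$. Its conditional effect is therefore a difference of two elementary ratios of $f$. Exchanging $\sigma_+$ and $\sigma_-$ changes the ATE by at most $s$.

Cell frequencies at the $x_j$ estimate the vectors $\Lambda v_j$, and hence $\Lambda$, with error $\lesssim n^{-1/2}$. Project this estimate onto the compact convex set of relabelings with $b\in\mathcal B$. On that set the ATE is Lipschitz in $\Lambda$. Computing it with $\sigma_+$ gives error $\lesssim n^{-1/2}$, which is at most $r$ for large $c_1$.

*The formula is hard.* Choose measurable maps $F_\pm:[0,1]\to\Delta$ that send the uniform law to $\sigma_\pm$. Split $[0,1]$ into $J$ equal intervals. On interval $l$, set
$$f(x)=F_\pm(Jx+U_l\bmod1),$$
where the $U_l$ are independent and uniform. This defines two priors on $\mathcal M$. The estimand $\Theta_H$ is constant under each, and the two values differ by $K(s,H)/2$.

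Except with probability at most $n^2/J$, the covariates in $[0,1]$ occupy distinct intervals. Given such covariates, their records are independent, with law equal to the mean vector of $\sigma_\pm$. The records at the $x_j$ have the same law under both priors. The conditional Kullback–Leibler divergence is thus $\lesssim ns^2=c_2^2$.

For small $c_2$ and large $J$, the two data laws are within total variation distance $1/2$. Le Cam's bound gives
$$\mathcal E_H\gtrsim K(s,H)\ge(s/r)K(r,H)\gtrsim K(r,H).\qquad∎$$

### Part (b)

Take $\Delta$ to be a small ball around the law with $P(A=1)=1/2$, $p_1=3/4$, $p_0=1/4$ and all $\mu_{ac}=1/2$. Every $\Delta$-valued $f$ meets the restrictions defining $\mathcal E_\tau(2\varepsilon)$. Since $\Theta_N=\tau\Theta_D$, multiplying clipped estimators gives $\mathcal E_N\le\mathcal E_\tau(2\varepsilon)+2r$ whenever $\mathcal E_{\rm ATE}(\varepsilon)\le r$. By part (a), it suffices to show that $K(r,N)\gtrsim r\log(1/r)$.

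Vary only $p_0$ and $\mu_{11}$, each by a small multiple of $z\in[-1,1]$. The cell probabilities are affine in $z$, and $N$ is quadratic in $z$ with a nonzero leading coefficient. On this segment, every elementary ratio has the form
$$g(0)+\frac{\alpha z}{1-tz},\qquad|t|<1,\quad|\alpha|\le1,$$
because its denominator is positive and its values lie in $[0,1]$.

Suppose a mixture of weight $W$ approximates $N$ within $\eta$. Subtract the values at zero, absorb the linear part of $N$ into a term with $t=0$, and rescale. We obtain a signed measure $\nu$ on $[-1,1]$ of total variation $\lesssim W+1$ such that
$$\Psi(z)=\int\frac{z}{1-tz}\,d\nu(t)-z^2$$
satisfies $|\Psi|\lesssim\eta$ on $[-1,1]$.

On the complex disc $|z|\le1/2$ we have $|\Psi|\lesssim W+1$. The two-constants theorem gives $|\Psi|\lesssim\eta^\gamma(W+1)$ on $|z|\le1/4$, for an absolute constant $\gamma>0$. By Cauchy's estimates,
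$$\Big|\int t^jd\nu-1\{j=1\}\Big|\lesssim4^j\eta^\gamma(W+1),\qquad j\ge0.$$

For odd $L$, the Chebyshev polynomial of degree $L$ is bounded by one on $[-1,1]$. Its linear coefficient is $\pm L$, and the absolute values of its coefficients sum to at most $3^L$. Integrating it against $\nu$ gives
$$L\lesssim(W+1)(1+12^L\eta^\gamma).$$
For small $\eta$, take the largest odd $L$ with $12^L\eta^\gamma\le1$. Then $W+1\gtrsim\log(1/\eta)$.

Apply this with $\eta=\sqrt r$. For small $r$, every mixture has either error above $\sqrt r$ or weight $\gtrsim\log(1/r)$. In both cases its cost is $\gtrsim r\log(1/r)$. ∎

## S.5 Proofs of Classification Results

### Proof of Theorem 6

By Theorem 5(a), we may replace $\Pi_H(r)$ by $K(r,H)$. Fix $f_0\in\Delta$, and let
$$Z=\{b/(b\cdot f_0)-\mathbf 1:\ b\in\mathcal B\}.$$
This is a convex body in the real hyperplane $\{z:z\cdot f_0=0\}$. It has zero in its interior, because $\mathcal B\supset[\varepsilon,1-\varepsilon]^{\mathcal O}$. When $\sum_o\zeta_o=1$,
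$$1+z\cdot(\zeta-f_0)=\frac{b\cdot\zeta}{b\cdot f_0}.$$
The vectors $\xi=\zeta-f_0$ range over the complex dual of that hyperplane. In these coordinates, $\Omega$ is the set in the Martineau–Aizenberg theorem. It is open and contains $\Delta$. It is also star-shaped about $f_0$, and hence connected.

*(i) implies (ii).* Choose mixtures $G_j$ whose cost at $r=2^{-j}$ is at most $K(2^{-j},H)+2^{-j}$. For every $\delta>0$,
$$W(G_j)=O(2^{\delta j}),\qquad\sup_\Delta|H-G_j|=O(2^{-j/2}).$$
The constant terms of the $G_j$ are then also $O(2^{\delta j})$. Elementary ratios are holomorphic on $\Omega$. They are uniformly bounded on its compact subsets, because $\mathcal B$ is compact.

For each compact $S\subset\Omega$, the two-constants theorem now gives
$$\sup_S|G_{j+1}-G_j|=O(2^{-\gamma j/2+\delta j}),$$
where $\gamma>0$ depends on $S$. Take $\delta<\gamma/2$. The $G_j$ converge locally uniformly to a holomorphic extension of $H$.

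*(ii) implies (i).* The Martineau–Aizenberg theorem gives
$$H(f)=\lambda\{z\mapsto(1+z\cdot f)^{-1}\},\qquad f\in\Delta.$$
For $z\in Z$ and $f\in\Delta$, the number $y=1+z\cdot f$ lies in $[\varepsilon,1/\varepsilon]$. The sum $\varepsilon\sum_{j=0}^L(1-\varepsilon y)^j$ is a real polynomial in $z$ of degree at most $L$. For some $\vartheta<1$, it approximates $1/y$ within $O(\vartheta^L)$, uniformly in $f\in\Delta$ and in $z$ in a fixed complex neighborhood of $Z$.

Fix $\delta>0$. By the Bernstein–Walsh inequality, $\lambda$ has norm $O(e^{\delta L})$ on polynomials of degree at most $L$, relative to the supremum on $Z$. Apply Lemma 1 to its real part. We obtain
$$\sup_{f\in\Delta}\Big|H(f)-\sum_j\frac{c_j}{1+z_j\cdot f}\Big|=O(e^{\delta L}\vartheta^L),\qquad\sum_j|c_j|=O(e^{\delta L}).$$

Each $(1+z_j\cdot f)^{-1}$ is a bounded multiple of $d\cdot f/b_j\cdot f$, where $d\equiv1/2$ and $b_j\in\mathcal B$. By the first step of Section S.2 with $k=1$, a mixture of weight $O(L^2)$ approximates it within $\vartheta^L$. Therefore
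$$K(r,H)=O\{e^{\delta L}(rL^2+\vartheta^L)\}.$$
Take $L=\lceil\log r/\log\vartheta\rceil$. Since $\delta$ is arbitrary and $\vartheta$ does not depend on it, (i) follows. ∎

### Proof of Corollary 1

If $\theta=1$, then $h=p_1p_0$ and Theorem 2(a) applies.

Suppose $\theta\ne1$. Take a segment in the interior of $\Delta$ along which only $p_0=z$ varies. Each $b\cdot f(z)$ is a real affine function of $z$ that is not identically zero, so $f(z)\in\Omega$ for all nonreal $z$. On the segment, the defining equation of $h$ gives
$$\{2(\theta-1)h-1-(\theta-1)(p_1+z)\}^2=\{1+(\theta-1)(p_1+z)\}^2-4\theta(\theta-1)p_1z .$$
If $h$ extended holomorphically to $\Omega$, this identity would hold throughout the upper half-plane.

The right side is a quadratic in $z$ with discriminant $-16\theta(\theta-1)^2p_1(1-p_1)<0$. It therefore has a simple zero in the upper half-plane, which the square of a holomorphic function cannot have. Hence condition (ii) of Theorem 6 fails, and so does (i). ∎
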